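\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Ch}{\mathcal C_h}
\newcommand{\Hs}{\mathcal H^s}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{The critical penalty weight for a spline copula density estimator with known bivariate marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Suppose that a copula density $c$ on $[0,1]^d$, $d\ge 3$, is to be estimated from $n$ observations, and that its bivariate marginals are given. Cheng and Huang \cite{CH} fit a linear spline copula density to the data and penalize the misfit of these marginals with a weight $\lambda$. Their consistency theorem keeps $\lambda$ fixed. Since the marginals are known exactly, it is natural to let $\lambda$ grow. We determine how fast it may grow for smooth densities.

Let every coordinate have the same knot spacing $h$, where $h\to0$ and $nh^d\to\infty$. Over the H\"older class of order $s$, the critical size of $\lambda$ is $h^{-\gamma(s)}$, where
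\[
\gamma(s)=\begin{cases}
2s, & 0<s\le 5/2,\\[2pt]
s(2s+3)/(2s-1), & 5/2< s\le 3,\\[2pt]
6-3/(s+2), & s> 3.
\end{cases}
\]
A weight of smaller order gives consistency on the whole class. For a weight of larger order, there is a density in the class for which the estimator, along a subsequence, puts vanishing mass on a set of probability close to one. In particular, $\lambda=h^{-a}$ gives consistency for all infinitely differentiable copula densities if and only if $a<6$. The following notation is used throughout.
\begin{itemize}
\item $1/h$ is an integer, and the nodes are the points $t\in\{0,h,\dots,1\}^d$. $B_t$ is the tensor product linear B-spline with $B_t(t)=1$, $W_h$ is the span of the $B_t$, and $\Ch$ is the set of copula densities in $W_h$.
\item $f_i$ and $f_{ij}$ are the univariate and bivariate marginals of a function $f$. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product.
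\item $Pen(c,f)=\sum_{i<j}\|f_{ij}-c_{ij}\|^2$. The excess penalty of $f\in\Ch$ is
\[ \Delta(f)=Pen(c,f)-\min_{g\in\Ch}Pen(c,g). \]
\item $\Hs$ is the space of functions on $[0,1]^d$ whose derivatives of order $k=\lceil s\rceil-1$ are H\"older continuous with exponent $s-k$, and $\mathcal H^\infty=C^\infty([0,1]^d)$.
\item $\tau=h^{\gamma(s)/2}$ if $s<\infty$, and $\tau=h^3\log(1/h)$ if $s=\infty$.
\end{itemize}

\section{Methodology and main results}
The observations $(X_{i,1},\dots,X_{i,d})$, $1\le i\le n$, are i.i.d.\ with copula density $c$ and continuous marginal distribution functions $F_j$, whose empirical versions are $\hat F_j$. Put
\[
\hat M_t=\frac1n\sum_{i=1}^nB_t\big(\hat F_1(X_{i,1}),\dots,\hat F_d(X_{i,d})\big),\qquad P=\big(\langle B_t,B_{t'}\rangle\big)_{t,t'}.
\]
The estimator $\hat c$ of \cite{CH} minimizes
\[
h^{-d}(P\alpha-\hat M)^T(P\alpha-\hat M)+\lambda\, Pen(c,f)
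\]
over $f=\sum_t\alpha_tB_t\in\Ch$. We count each pair of coordinates once in $Pen$, which only rescales $\lambda$. Both $h=h_n$ and $\lambda=\lambda_n\ge0$ are deterministic.

The effect of $\lambda$ depends on how much excess penalty a spline must accept in order to be close to $c$. Theorem \ref{thm1} bounds this quantity from above.

\begin{thm}\label{thm1}
Let $d\ge3$ and $0<s<\infty$, and let $c\in\Hs$ be a copula density. Then there are $f=f^h\in\Ch$ such that $\|f-c\|\to0$ and $\Delta(f)=O(h^{\gamma(s)})$ as $h\to0$.
\end{thm}

The penalty itself is in general no smaller than a constant times $h^4$, however smooth $c$ is. Thus for $s>2$ the bound does not follow from the approximation order of $W_h$. Theorem \ref{thm2} shows that it cannot be improved for any $s$.

\begin{thm}\label{thm2}
Let $d\ge3$, $0<s\le\infty$ and $0<\varepsilon<1$. Let $h=h_n\to0$ and $0<\xi_n\to0$. Then there are a copula density $c\in\Hs$, a compact set $A$ with $\int_Ac>1-\varepsilon$, and a subsequence along which the following holds. For some uniformly bounded $f^*\in\Ch$,
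\[
\sup\Big\{\int_Af:\ f\in\Ch,\ \Delta(f)\le\Delta(f^*)+\xi_n\tau^2\Big\}\to0 .
\]
\end{thm}

No data enter Theorem \ref{thm2}. It covers every minimizer of $Pen(c,\cdot)$ over $\Ch$, so it applies to any method that first minimizes the penalty and then uses the data. The two theorems give the critical weight.

\begin{thm}\label{thm3}
Let $d\ge3$, $h\to0$ and $nh^d\to\infty$.
\begin{itemize}
\item[(a)] If $0<s<\infty$ and $\lambda h^{\gamma(s)}\to0$, then $\|\hat c-c\|\to0$ in probability for every copula density $c\in\Hs$.
\item[(b)] If $0<s\le\infty$ and $\limsup\lambda\tau^2=\infty$, then for each $\varepsilon\in(0,1)$ there are a copula density $c\in\Hs$ and a compact set $A$ such that $\int_Ac>1-\varepsilon$, while $\int_A\hat c\to0$ in probability along a subsequence.
\end{itemize}
\end{thm}

The statement about $\lambda=h^{-a}$ in Section 1 follows from (a) with $s$ large and from (b) with $s=\infty$. For finite $s$ we do not decide the case $0<\limsup\lambda h^{\gamma(s)}<\infty$. The density in (b) depends on the sequences $h_n$ and $\lambda_n$, and it has zeros. Zeros are necessary, as explained at the end of Section 3.

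For equal spacings, Theorem 2 of \cite{CH} asserts consistency for fixed $\lambda$ when $h\to0$ and $nh^{2d+2}\to\infty$. The approximation theorem there, modeled on Wong \cite{Wong}, requires an interior point of the nonnegative cone of $L^2$. That cone has no interior point, and we use neither result. The failure in (b) resembles locking in finite element methods \cite{BS}. The closest earlier results on overlapping marginals that we know are the universality of three-way tables with three layers, due to De Loera and Onn \cite{DO}, and an example on $\mathbb N^3$ without a dual solution, due to Gladkov, Kolesnikov and Zimin \cite{GKZ}. They do not address smoothness or rates of spline approximation.

\section{Proofs}
We begin with conventions used in all three proofs. $C$ denotes constants that do not depend on $h$, and $h$ is taken sufficiently small. A spline is identified with its array of nodal values. Products, quotients, positive and negative parts of splines, and inequalities between them, are taken node by node. The integral of an array is its trapezoidal sum, which equals the integral of the spline. We write $|f|_r$ and $[f,g]$ for the resulting discrete $L^r$ norm and inner product.

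For splines, $\langle f,g\rangle=[Gf,g]$, where $G$ acts in each variable by replacing a value with $2/3$ of itself plus $1/3$ of the mean of its neighbors. In one variable the spectrum of $G$ lies in $[1/3,1]$, so $\|\cdot\|$ and $|\cdot|_2$ are uniformly equivalent. By the Neumann series, the univariate $G^{-1}$ has geometrically decaying entries and absolute row sums at most $3$.

Let $Q$ be the $L^2$ projection onto splines, in any number of variables. It acts coordinatewise and commutes with taking marginals. Since $GQg(t)=\int gB_t/\int B_t$, for each node $t$ and each $k$,
\begin{equation}\label{loc}
|g(u)|\le\Lambda(1+|u-t|/h)^k\ \text{ for all }u\quad\Longrightarrow\quad|Qg(t)|\le C_k\Lambda .
\end{equation}
The projection of $z^2$ has nodal values $z^2-h^2/6$, because the difference is orthogonal to linear functions on each knot interval.

Write $p=Qc$. On $W_h$, $Pen(c,f)$ equals $\sum_{i<j}\|f_{ij}-p_{ij}\|^2$ plus a constant. If $f^0$ minimizes the penalty over $\Ch$, convexity gives
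\begin{equation}\label{conv}
\sum_{i<j}\|f_{ij}-f^0_{ij}\|^2\le\Delta(f),\qquad f\in\Ch .
\end{equation}
Finally, $\K$ denotes an operator of the form $\K f(t)=C\sum_{t'}e^{-|t-t'|/(Ch)}f(t')$, where $C$ may change at each occurrence. For $f\ge0$ we then have $\K\K f\le\K f$ and $\int\K f\,du_l\le\K\int f\,du_l$.

\subsection{Proof of Theorem 1}
Three lemmas are needed. The first restores uniform marginals. It is a variant of the rounding step in \cite{AWR}, with an additive correction in place of a product.

\begin{lemma}\label{round}
Let $g\in W_h$ satisfy $|g|_\infty\le C$ and $\sum_i|g_i-1|_\infty\le1$. Then there is $\bar g\in W_h$ with uniform marginals such that $\bar g^-\le g^-$ and $|\bar g-g|_r\le C\sum_i|g_i-1|_r$ for all $1\le r\le\infty$.
\end{lemma}
\begin{proof}
Put $g'=g-g^+\sum_i(g_i-1)^+$. Then $(g')^-=g^-$ and $g'_i\le1$. The functions $1-g'_i$ have a common integral $a\ge0$. Take
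\[ \bar g=\frac{g'+\sum_i(1-g_i')}{1+(d-1)a}.\qedhere \]
\end{proof}

\begin{lemma}\label{neg}
Let $2<s\le3$, $r=1/(s-2)$ and $0\le c\in\Hs$. Then $p^-\le\sum_{l=1}^d\nu^l$, where $\nu^l\ge0$ and $\int(\nu^l)^r\,du_l\le Ch^{sr}$ on every grid line in direction $l$.
\end{lemma}
\begin{proof}
Taylor's formula and (\ref{loc}) give $p=c-\frac{h^2}{12}\sum_l\partial_l^2c+O(h^s)$ at the nodes. Take $\nu^l=(h^2\partial_l^2c/12-c/d)^++Ch^s$.

Let $g$ be the restriction of $c$ to a grid line, and let $H>0$ bound both $|g''|$ and its H\"older constant. Call a node $x$ bad if $g(x)<dh^2g''(x)/12$, and then put $\ell(x)=(g''(x)/2H)^r\le1$. If $x$ and $y$ are bad and $|y-x|\le\ell(x)$, then $g''/g''(x)\in[1/2,3/2]$ between them. Hence
\[
0\le g\Big(\frac{x+y}2\Big)\le g''(x)\Big(\frac{dh^2}8-\frac{(y-x)^2}{16}\Big),
\]
so $|y-x|<dh$. Within a residue class modulo $dh$, a bad node $x$ is therefore more than $\ell(x)$ away from the next bad node. It follows that $\sum_{x\text{ bad}}\ell(x)\le2d$. This gives $\int(\nu^l)^rdu_l\le Ch^{1+2r}=Ch^{sr}$.
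\end{proof}

In the next lemma, splines are functions of two variables $(x,z)$, and $\Pi$ is the $L^2$ projection onto the cone of nonnegative splines.

\begin{lemma}\label{proj}
(a) $|\Pi q-\Pi q'|\le\K|q-q'|$ for all splines $q,q'$. In particular, $|\Pi(q+a)-q|\le\K(q^-+|a|)$ for all splines $q,a$.

(b) Let $|q|_\infty\le C$ and $\int q\,dx=1$, and let $\eta$ be the $L^2$ projection of $q$ onto the set of splines $f\ge0$ with $\int f\,dx=1$. Then $\eta=\Pi(q+a)$ for some $a=a(z)$ with $|a|\le\K\int q^-dx$. Moreover $\mu=G(\eta-q-a)$ is nonnegative, and $\eta=0$ at each node where $Gq\le\int\mu\,dx$.
\end{lemma}
\begin{proof}
We adapt the usual iteration argument for the decay of linear projections \cite{DMS,BY}. Divide the nodes into blocks, which are either single nodes or the lines on which $z$ is constant. Consider a product of nonempty closed convex sets, one for each block. Let $\Pi_1$ and $\Pi_0$ be the projections onto it for $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$, respectively. Then $\Pi_0$ acts blockwise, and $\Pi_1q$ is the fixed point of
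\[ f\mapsto\Pi_0(f-G(f-q)), \]
which is a contraction in $|\cdot|_2$ with factor $8/9$.

Suppose that $q-q'$ is supported in one block. Start the iteration at $\Pi_1q'$. The first $k$ steps change only blocks within $k$ grid steps of that block. On all other blocks, $\Pi_1q-\Pi_1q'$ thus has norm at most $3(8/9)^k|q-q'|_2$. Changing one block at a time, we conclude that the block norms of $\Pi_1q-\Pi_1q'$ are bounded by $\K$ applied to the block norms of $q-q'$. With single nodes as blocks this is (a). For the second assertion of (a), compare $q+a$ with $q^+=\Pi q^+$.

In (b), the Kuhn--Tucker conditions are
\[ G(\eta-q)=\mu-b,\qquad \mu\ge0,\qquad \mu\eta=0,\qquad b=b(z). \]
Integration in $x$ gives $b=\int\mu\,dx\ge0$, and $\eta=\Pi(q+a)$ with $a=-G^{-1}b$. Where $\eta>0$ we have $\frac49\eta\le G\eta=Gq-b$. This proves the last assertion and shows that $\eta\le C$.

Put $\nu=\int q^-dx$, $\eta'=\Pi(q^++a)$ and $\sigma=\int\eta'dx$. By (a), $|\eta'-\eta|\le\K q^-$, and so $|\sigma-1|\le\K\nu$. Since $\langle a,f\rangle$ is constant on $\{f\ge0:\int f\,dx=\sigma\}$, the projection of $q^+$ onto this set is $\eta'$. The set contains $q'=q^+\sigma/(1+\nu)$, and $|q'-q^+|\le\K\nu$. With lines as blocks we get $\int|\eta'-q'|dx\le\K\nu$, and hence $\int|\eta-q|dx\le\K\nu$. Therefore
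\[ b=-\int\eta\,G(\eta-q)\,dx\le\K\nu, \]
and $|a|\le\K\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Note that $p$ has uniform marginals and converges uniformly to $c$. If $s\le5/2$, then $|p^-|_2\le Ch^s$. This follows from (\ref{loc}) and Taylor's formula for $s\le2$, and from Lemma \ref{neg}, where $r\ge2$, for $s>2$. Lemma \ref{round} applied to $p^+$ gives $f\in\Ch$ with $\|f-p\|\le Ch^s$. Thus $\Delta(f)\le Ch^{2s}$.

Now let $s>5/2$. Put $s_0=\min(s,3)$, $r=1/(s_0-2)\in[1,2)$ and
\[
w=h^{s_0/(s+s_0-1)},\qquad\delta=w^{s+1},\qquad m=w^{s+2}.
\]
Then $\delta^{1-r}h^{s_0r}=m$, $\delta m=h^{\gamma(s)}$, $m\le h^2$, $\delta\le h$ and $h=o(w)$. Call an array $F$ \emph{$\theta$-thin} if $|F|\le\sum_lF^l$, where $F^l\ge0$ and $\int F^ldu_l\le C\theta$ on every grid line in direction $l$. Such an array has $|F|_1\le C\theta$. Thinness is preserved by $\K$ and by taking marginals.

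\emph{Step 1: removing small negative values.} Apply Lemma \ref{round} to $p+\min(p^-,d\delta)$ and call the result $\bar p$. Write $q=\bar p^+$ and $\nu=\bar p^-$. Use Lemma \ref{neg} with $s_0$, together with $(x-\delta)^+\le\delta^{1-r}x^r$ and $\min(x,\delta)^2\le\delta^{2-r}x^r$ for $x\ge0$. This shows that $\nu$ is $m$-thin and that
\begin{equation}\label{pbar}
|\bar p-p|_\infty\le C\delta,\qquad\|\bar p-p\|^2\le C\delta m .
\end{equation}

\emph{Step 2: fitting each pair separately.} Apply Lemma \ref{proj}(b) to $\bar p_{ij}$ once in each direction. We obtain univariate splines $a,a'$ with $|a|_1+|a'|_1\le Cm$. Put
\[ \eta^{ij}=\Pi(\bar p_{ij}+a+a'),\qquad R^{ij}=\eta^{ij}-\bar p_{ij}. \]
By Lemma \ref{proj}(a), $R^{ij}$ is $m$-thin. Also $|\eta^{ij}-\Pi(\bar p_{ij}+a)|\le\K|a'|$, and likewise with $a,a'$ exchanged, so both marginals of $\eta^{ij}$ are $1+O(m)$ uniformly. For $g\in\Ch$, the projection property gives
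\[ \langle R^{ij},g_{ij}-\eta^{ij}\rangle\ge\langle a+a',g_{ij}-\eta^{ij}\rangle\ge-Cm^2. \]
Hence
\begin{equation}\label{low}
\|g_{ij}-\bar p_{ij}\|^2\ge\|R^{ij}\|^2-Cm^2,\qquad g\in\Ch .
\end{equation}

\emph{Step 3: a bound on concentration.} We claim that for every $l$,
\begin{equation}\label{conc}
q\le\frac Cw\Big(\int(q+\nu)\,du_l+\delta\Big).
\end{equation}
On a grid line in direction $l$ we have $p=Qg$, where $g$ is obtained by projecting $c$ in the other variables and has bounded $\Hs$ norm. Suppose that $\Lambda=\sup|g|\ge w^s$. Taylor's formula and Markov's inequality for polynomials, on intervals of length $w$, give $|g'|\le C\Lambda/w$. So $|g|\ge\Lambda/2$ on an interval of length $w/C$, and $|Qg-g|\le Ch\Lambda/w=o(\Lambda)$. Thus $\Lambda\le Cw^{-1}\int|p|\,du_l$. In all cases $|p|\le C(w^{-1}\int|p|\,du_l+w^s)$, and (\ref{conc}) follows from (\ref{pbar}).

\emph{Step 4: removing surplus mass.} Let $E^{ij}=(q_{ij}-\eta^{ij}-\delta)^+$. It is at most $\nu_{ij}+|R^{ij}|$, so it is $m$-thin. With $0/0=0$, put
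\[
\varrho^{ij}=E^{ij}/q_{ij}\in[0,1],\qquad f'=q\prod_{i<j}(1-\varrho^{ij}).
\]
Then $f'\ge0$, $f'_{ij}\le\eta^{ij}+\delta$, $q-f'\le\sum_{i<j}\varrho^{ij}q$ and $|f'-\bar p|_1\le Cm$.

The $(i,j)$ marginal of $\varrho^{ij}q$ is $E^{ij}$. For $l\notin\{i,j\}$, we use (\ref{conc}) and the fact that $q_{ij}>\delta$ where $\varrho^{ij}>0$ to get
\[
(\varrho^{ij}q)_l\le\frac Cw\iint(2E^{ij}+\nu_{ij})\le\frac{Cm}w=C\delta .
\]
Thus every bivariate marginal of $\varrho^{ij}q$ is $\delta$-thin. Consequently the deficit
\[ D^{ij}=(\eta^{ij}-f'_{ij})^+\le|R^{ij}|+(q-f')_{ij} \]
is $\delta$-thin. It also satisfies $|D^{ij}|_1\le Cm$ and $f'_{ij}+D^{ij}=\eta^{ij}+O(\delta)$.

\emph{Step 5: filling all deficits at once.} Split $D^{ij}=D^{i\to j}+D^{j\to i}$ into nonnegative parts such that $\int D^{i\to j}du_i\le C\delta$ for every ordered pair. Put $\sigma^i=(1-f'_i)^+$. Then
\begin{gather*}
\int D^{i\to j}du_j=\sigma^i+O(\delta),\qquad D^{i\to j}\le C\delta/h,\\
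|1-f'_i|_1\le Cm,\qquad|1-f'_i|_\infty\le Cm/h .
\end{gather*}
Define
\[
f''=f'+\sum_i\Big\{\sum_{j\ne i}D^{i\to j}\int f'du_j-(d-2)\sigma^if'\Big\}.
\]
This spline is nonnegative and bounded, and $|f''-\bar p|_1\le Cm$.

Consider the $i$th term in braces. Its integral over $u_i$ is $O(\delta)$, so its bivariate marginals not involving $i$ are $O(\delta)$. Its $(i,l)$ marginal is
\[
D^{i\to l}f'_i+f'_{il}\sum_{j\ne i,l}\Big(\int D^{i\to j}du_j-\sigma^i\Big)=D^{i\to l}+O(\delta),
\]
because $\delta m/h^2\le\delta$. Hence $f''_{ij}=\eta^{ij}+O(\delta)$. Lemma \ref{round} turns $f''$ into a bounded $f\in\Ch$ with
\[ |f-\bar p|_1\le Cm,\qquad |f_{ij}-\eta^{ij}|_\infty\le C\delta,\qquad |f_{ij}-\eta^{ij}|_1\le Cm. \]
Thus $\|f-c\|\to0$. Since $|R^{ij}|_1\le Cm$, we also have $\|f_{ij}-\bar p_{ij}\|^2\le\|R^{ij}\|^2+C\delta m$.

Combine this with (\ref{low}) for $g=f^0$, and then use (\ref{conv}) and (\ref{pbar}):
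\[
\Delta(f)\le C\delta m+2\sum_{i<j}\langle\bar p_{ij}-p_{ij},f_{ij}-f^0_{ij}\rangle\le C\delta m+C\sqrt{\delta m\,\Delta(f)} .
\]
Therefore $\Delta(f)\le C\delta m=Ch^{\gamma(s)}$.
\end{proof}

\subsection{Proof of Theorem 2}
We first build a density in which almost all the mass can be moved with an exponentially small change of the bivariate marginals. We then add small terms that make this change advantageous on a given grid. All functions constructed here depend only on the first three coordinates $(x,y,z)$.

Let $\theta=\varepsilon/20$. Let $e$ be the probability density proportional to $\exp\{-a/(u(1-u))\}$ on $(0,1)$, with $a>0$ so small that $e\le1+\theta/2$. For an open interval $J$, $e_J$ is $e$ rescaled to a probability density on $J$. For an open box, $e_J$ is the corresponding product. We say that a spline is \emph{carried by} a set if it is nonnegative and vanishes at all nodes outside the set.

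\begin{lemma}\label{bump}
Let $J$ be a box with shortest side $\omega\ge h$, let $t$ be a node, and suppose that $|\rho(u)|\le\Lambda(1+|u-t|/h)^2$ for all $u$. Then for every integer $k\ge1$,
\[
|Q(e_J\rho)(t)-e_J(t)Q\rho(t)|\le C_k\Lambda\big\{(h/\omega)^{1/2}e_J(t)+(h/\omega)^k\sup e_J\big\}.
\]
Consequently, for every box $J$, $Qe_J$ is within $C_k\min\{1,(h/\omega)^k\}\sup e_J$, uniformly, of a spline carried by $J$. For a fixed $J$ and a fixed continuous $\rho>0$, $Q(e_J\rho)$ is within $O(h^k)$ of such a spline.
\end{lemma}
\begin{proof}
Put $E=e_J/\sup e_J$ and $b=h/\omega$. Since $E^{1/(2k)}$ is smooth, the derivatives of $E$ of order $j\le2k$ are at most $C_k\omega^{-j}E^{1-j/(2k)}$ in absolute value. For $1\le j\le 2k$ we have $b^jE^{1-j/(2k)}\le b^{1/2}E+b^k$, as is seen by separating the cases $E\ge b^k$ and $E<b^k$. By Taylor's formula,
\[ |E(u)-E(t)|\le C_k(b^{1/2}E(t)+b^k)(1+|u-t|/h)^{2k}. \]
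Now apply (\ref{loc}). For the consequences, use the positive part of the projection restricted to $J$ when $h/\omega$ is small, and the zero spline otherwise.
\end{proof}

\emph{The basic density.} Let $s'=3$ if $s\le5/2$ and $s'=s$ otherwise. Put $\omega_j=2^{-j/(s'+2)}$ if $s<\infty$, and $\omega_j=(j+1)^{-2}$ if $s=\infty$. Choose open intervals $I,U,V\subset[0,1]$ with disjoint closures and lengths $1-9\theta$, $4\theta$, $4\theta$.

The indices $i\ne i'$ range over $\mathbb Z/3\mathbb Z$, and $j\ge0$. We use subintervals $X_i$, $Y_{ji}$, $Z_{jii'}$ of $I$ on the three axes. They are disjoint on each axis, except that the three intervals $Y_{0i}$ coincide. Put $X^\pm_{ji}=X_{i\pm(-1)^j}$, $\alpha_0=(1-10\theta)/24$ and
\[
S^\pm_{jii'}=e_{X^\pm_{ji}\times Y_{ji}\times Z_{jii'}}+e_{X^\mp_{ji}\times Y_{j+1,i'}\times Z_{jii'}},\qquad
g^0=\alpha_0\sum_{j\ge0}2^{-j}\sum_{i\ne i'}S^+_{jii'} .
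\]
The total mass of $g^0$ is $1-10\theta$.

Give each interval the length $1+\theta$ times the mass that $g^0$ assigns to it, and add $\theta'\omega_j$ to the lengths of $Y_{ji}$ and $Z_{jii'}$. These lengths are then of order $\omega_j$. Since $(1+\theta)(1-10\theta)<|I|$, the intervals fit in $I$ for small $\theta'>0$. There is room for one more interval $X_*$ on the first axis, and for one more interval $Z_*$, away from $0$ and $1$, on the third. We take $X_0,X_1,X_2,X_*$ with disjoint closures.

The univariate marginals of $g^0$ are at most $(1+\theta/2)/(1+\theta)<1$. Also $g^0\in\mathcal H^{s'}$. Indeed, for $s<\infty$ the terms $2^{-j}S^+_{jii'}$ lie in disjoint slabs and have derivatives of order $k$ of size $O(\omega_j^{s'-k})$. For $s=\infty$ the series converges with all derivatives. Fix a compact subset $A$ of the union of the open boxes of $g^0$ with $\int_Ag^0>1-\varepsilon$. It meets only finitely many of these boxes.

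Let $g^{[L]}$ be obtained from $g^0$ by replacing $S^+_{jii'}$ with $S^-_{jii'}$ for all $j<L$. This does not change the $(x,z)$ and $(y,z)$ marginals. Put
\[ r_{ji}=e_{X^+_{ji}}-e_{X^-_{ji}},\qquad \Gamma_j=\sum_ir_{ji}(x)e_{Y_{ji}}(y). \]
We have $\sum_ir_{ji}=0$ and $r_{j+1,i}=-r_{ji}$. Hence $\Gamma_0=0$, and the $(x,y)$ marginal of $\sum_{i\ne i'}(S^+_{jii'}-S^-_{jii'})$ is $2\Gamma_j-\Gamma_{j+1}$. The sum over $j$ telescopes to
\begin{equation}\label{tele}
g^{[L]}_{12}-g^0_{12}=m\Gamma_L,\qquad m=\alpha_02^{1-L}.
\end{equation}

To complete a function $g$ to one with uniform marginals, put
\[ \varphi^l=1-g_l-\tfrac13\big(1-\textstyle\int g\big)(e_U+e_V),\qquad l=1,2,3, \]
and
\[
\mathcal E(g)=g+\varphi^1(x)e_U(y)e_V(z)+e_V(x)\varphi^2(y)e_U(z)+e_U(x)e_V(y)\varphi^3(z).
\]
The marginals of $\mathcal E(g)$ are uniform because $\int\varphi^l=(1-\int g)/3$. For $g=g^0$ the functions $\varphi^l$ are continuous and strictly positive. So there is $\epsilon_*>0$ such that $\sup|g-g^0|\le\epsilon_*$ implies $\varphi^l>0$ and, for all small $h$, $Q\varphi^l>0$.

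The next lemma provides a nonnegative sum of bivariate functions that separates $g^0$ from $g^{[L]}$. Such sums are the standard dual objects in marginal problems \cite{Kel}, and ours uses the cost transform of optimal transport. Let $X^\circ$ be the complement of $X_0\cup X_1\cup X_2\cup V$ in $[0,1]$. It contains $U$ and $X_*$.

\begin{lemma}\label{test}
Let $L\ge1$, and let $N_0,N_1,N_2$ be disjoint sets of nodes in $Z_*$ with total trapezoidal weight $b$. There is an array $\Phi\ge0$, a sum of three bivariate arrays whose squared $|\cdot|_2$ norms are at most $C4^L(\omega_L+h+b)$, with the following properties.
\begin{itemize}
\item[(i)] $\Phi=1/2$ on the boxes of $S^+_{jii'}$ for $j<L$.
\item[(ii)] $\Phi=0$ on the boxes of $g^{[L]}$ and on $[0,1]\times U\times V$, $V\times[0,1]\times U$ and $U\times V\times[0,1]$.
\item[(iii)] For $z\in Z_*\setminus\bigcup_iN_i$, $\Phi=0$ on $[0,1]\times V$ and on every $X^+_{ji}\times Y_{ji}$.
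\item[(iv)] For $z\in N_i$, $\Phi=0$ on $(X^-_{Li}\cup X^\circ)\times V$ and on $(X^+_{Li}\cup X^-_{Li})\times Y_{Li}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $k_j=2^j-1$. Define $\psi(x,y)$ and $\psi'(x,z)$ by the following table, whose columns give the position of $x$, and let both vanish elsewhere.
\[
\begin{array}{l|cccc}
 & X^+_{ji} & X^-_{ji}\cup X^\circ & X_i & V\\ \hline
\psi,\quad y\in Y_{ji},\ j\le L & 0 & 2k_j & k_j & 0\\
\psi',\quad z\in Z_{jii'},\ j<L & 2k_j+\frac12 & 0 & 2^{j+2} & 2^{j+2}\\
\psi',\quad z\in N_i,\ j=L & 2k_L & 0 & 2k_L & 2k_L
\end{array}
\]
Put $\Phi=\psi+\psi'-\min_x(\psi+\psi')$. Since $\psi=0$ for $x\in V$, the minimum lies between $0$ and $\max_x\psi'$. The norm bound follows from $\sum_{j\le L}4^j\omega_j\le C4^L\omega_L$.

Let $z\in Z_{jii'}$ with $j<L$, and move $x$ from $X^+_{ji}$ to $X^-_{ji}$. Then $\psi$ increases by $2k_j$ if $y\in Y_{ji}$. It increases by $k_{j+1}=2k_j+1$ if $y\in Y_{j+1,i'}$, for either value of $i'$. Meanwhile $\psi'$ decreases by $2k_j+\frac12$. For these $y$, no other $x$ gives a smaller value of $\psi+\psi'$ than $X^-_{ji}$ does. So $\Phi=1/2$ on the boxes of $S^+_{jii'}$ and $\Phi=0$ on those of $S^-_{jii'}$.

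For $z\in N_i$ and $y\in Y_{Li}$, the minimum is $2k_L$ and is attained on both $X^\pm_{Li}$. In all other cases of (ii)--(iv), $\psi=\psi'=0$.
\end{proof}

By an \emph{added term} we mean a function $e_J\rho$, where $\rho$ is smooth and strictly positive on the cube, $J=J_1\times J_2\times J_3$, $J_3\subset Z_*$, and either $J_2=V$ or $J_1\times J_2$ is some $X^+_{ji}\times Y_{ji}$. When $s=\infty$, the norm in the next lemma is that of $\mathcal H^k$ for an arbitrary fixed $k$.

\begin{lemma}\label{step}
Let $g-g^0$ be a finite sum of added terms with $\sup|g-g^0|<\epsilon_*$. Let $T_0,T_1,T_2\subset Z_*$ be disjoint open intervals that do not meet the intervals $J_3$ of these terms, and let $\epsilon'>0$. For every small $h$ there is a finite sum $g^h$ of added terms, each with $J_3$ in some $T_i$, such that $g^h$ has $\Hs$ norm at most $\epsilon'$, $c=\mathcal E(g+g^h)$ is a copula density, and the following hold as $h\to0$.
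\begin{itemize}
\item[(a)] Some $f^*\in\Ch$ has $\Delta(f^*)=o(\tau^2)$ and $|f^*|_\infty\le C_0$, where $C_0$ does not depend on $g$, the $T_i$ or $\epsilon'$.
\item[(b)] $\int_Af\le C\tau^{-1}\Delta(f)^{1/2}+o(1)$ uniformly in $f\in\Ch$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: the perturbation.} Fix a small $\epsilon_0>0$. We shall choose $L$, and thereby $m$ in (\ref{tele}). For each $i$ we suppress that index and write $T=T_i$, $N=N_i$, $\chi=e_T$, $X^\pm=X^\pm_{Li}$ and $Y=Y_{Li}$. Let $g^h$ be the sum over $i$ of
\begin{equation}\label{gh}
\epsilon\chi(z)\big\{e_{X^-}(x)+e_X(x)(\rho+h^{10})\big\}e_V(y)+\sigma(z)e_{X^+}(x)e_Y(y).
\end{equation}
The remaining objects, and a spline $\zeta(z)$ with $\int\zeta=m$, are defined in two cases.

\emph{Case 1: $s\le3$.} Put $w=1/2$ if $s\le5/2$, and $1/w=\lceil h^{-s/(2s-1)}\rceil$ otherwise. Let $\ell=h/w$, which tends to $0$, and
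\[
\kappa=\frac{6(1-\cos2\pi w)}{(2\pi w)^2(2+\cos2\pi w)},\qquad v=\ell^s(\kappa-1).
\]
We have $\kappa=12/\pi^2$ at $w=1/2$, and $\kappa-1\sim(2\pi w)^2/12$ as $w\to0$. Hence $v\asymp\ell^sw^2\asymp\tau/\sqrt w$. Set
\begin{gather*}
X=X^+,\qquad \rho=\ell^s\big(1-\cos(2\pi z/\ell)\big),\qquad N=T\cap\ell\mathbb Z,\\
\sigma=2\epsilon v\chi,\qquad\zeta=\epsilon v\chi1_N .
\end{gather*}
Choose $L$ so that $m/(\epsilon_0vw)\in(1/2,1]$. For each $i$, choose $\epsilon$ so that $\int\zeta=m$. Since $\ell\sum_N\chi\to1$, we have $\epsilon\in[\epsilon_0/3,2\epsilon_0]$.

\emph{Case 2: $s>3$.} Put $w=(h^3/\tau)^2$. Let $z_0$ be the midpoint of $T$, let $X'$ be the middle half of $X_*$, and let $N$ be the set of nodes in the interval $J=z_0+wX'$. Set
\[
X=X_*,\quad\rho=(z-z_0-wx)^2,\quad\epsilon=\epsilon_0,\quad\sigma=me_J,\quad\zeta=Q\sigma .
\]
Choose $L$ so that $m/(\epsilon_1h^3)\in(1/2,1]$, where the constant $\epsilon_1\le\epsilon_0$ is fixed in Step 4.

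We check the norm of (\ref{gh}), with constants independent of $\epsilon_0$ and $\epsilon_1$. The first part has norm $O(\epsilon_0)$, since $\rho$ has bounded norm. If $5/2<s<\infty$, then $\omega_L^{s+2}\asymp m\le C\epsilon_0w^{s+2}$, and the second part has norm at most
\[ C(m/w)\omega_L^{-s-1}\le C\omega_L/w\le C\epsilon_0^{1/(s+2)}. \]
If $s\le5/2$, its norm is $O(\omega_L^{4-s})$. If $s=\infty$, its norm is at most $h^3$ times a power of $\log(1/h)$. So we can fix $\epsilon_0$ such that $g^h$ has norm at most $\epsilon'$ and $\sup|g+g^h-g^0|<\epsilon_*$.

In both cases $L\to\infty$, $m\asymp\tau\sqrt w$ and $h^{2/3}\le\omega_L\le Cw$, and $N$ has weight $O(w)$. Thus the three components of the array $\Phi$ of Lemma \ref{test} have norm $O(1/\tau)$.

\emph{Step 2: a competitor.} Let $p=Qc$. In Case 1 put $R=0$. In Case 2 apply Lemma \ref{proj}(b) to $p_{13}$, obtaining $\eta$, $a$ and $\mu$, and put $R=\eta-p_{13}$. In either case $\|f_{13}-p_{13}\|\ge\|R\|$ for all $f\in\Ch$. Define
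\begin{align*}
F={}&p+Q(g^{[L]}-g^0)+R(x,z)\,Qe_V(y)\\
&+\sum_i\zeta(z)\,Q(e_{X^-}-e_{X^+})(x)\,Q(e_Y-e_V)(y).
\end{align*}
The last sum has $(x,y)$ marginal $-mQ\Gamma_L$, and its other two bivariate marginals vanish. By (\ref{tele}) and $\int R\,dx=0$,
\begin{equation}\label{marg}
F_{12}=p_{12}+Qe_V(y)\int R\,dz,\qquad F_{13}=p_{13}+R,\qquad F_{23}=p_{23}.
\end{equation}

Call a spline \emph{admissible} if it is within $o(\tau)$, uniformly, of a spline carried by $\{\Phi=0\}$. We shall show that $F$ is admissible. By Lemma \ref{bump} with $k$ large, each of $Qg^0$ and $Qg^{[L]}$ is within
\begin{equation}\label{old}
C\sum_j2^{-j}\omega_j^{-2}\min\{1,(h/\omega_j)^k\}=O(h^{\min(s',3)})=o(\tau)
\end{equation}
of a spline carried by its boxes. The same holds with error $O(h^{10})$ for the projections of the added terms of $g$. Since $Q\varphi^l>0$, it also holds for the projections of the three completing terms of $\mathcal E$. By Lemma \ref{test}(ii) and (iii), $Q(c-g^h-g^0+g^{[L]})$ is admissible. It remains to consider the terms involving $g^h$, $\zeta$ and $R$.

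\emph{Step 3: admissibility in Case 1.} For each $i$, the remaining terms are, up to $O(h^{10})$,
\begin{align*}
&\{\epsilon Q(\chi\rho)+\zeta\}\,Qe_{X^+\times V}+\{\epsilon Q\chi-\zeta\}\,Qe_{X^-\times V}\\
&\qquad+\{Q\sigma-\zeta\}\,Qe_{X^+\times Y}+\zeta\,Qe_{X^-\times Y}.
\end{align*}
The last three are admissible by Lemmas \ref{bump} and \ref{test}.

At interior nodes, averaging against a B-spline multiplies $\cos(2\pi z/\ell)$ by $2(1-\cos2\pi w)/(2\pi w)^2$, while $G$ multiplies it by $(2+\cos2\pi w)/3$. As $T$ is away from the endpoints,
\[ Q\rho=\kappa\rho-v+O(h^{10}) \]
at the nodes of $T$. We have $\rho=0$ on $N$, and $\rho\ge\ell^s(1-\cos2\pi w)\ge2v$ at the other nodes of $T$. Since $\sqrt\rho$ has Lipschitz constant $O(\sqrt v/h)$, Lemma \ref{bump} applies at a node $z$ with $\Lambda=C(\rho(z)+v)$. It shows that the first coefficient is $O(h^{1/2}v)=o(\tau)$ on $N$, at least $-O(h^{10})$ on $T\setminus N$, and $O(h^{10})$ outside $T$. So the first term is admissible as well.

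\emph{Step 4: admissibility in Case 2.} Now $Q\rho=\rho-(1+w^2)h^2/6$ at the nodes. Lemma \ref{bump} with $\Lambda=C(\rho+h^2)$, together with (\ref{old}), gives
\[
p_{13}^-\le Ch^2\sum_i1\{|z-z_0-wx|\le h\}+Ch^3 .
\]
By Lemma \ref{proj},
\begin{equation}\label{Rb}
|a|\le Ch^3/w=o(h^2),\qquad|R|\le Ch^2,\qquad\int|R|\,dz\le Ch^3=o(\tau).
\end{equation}
Let $T'$ be the middle third of $T$. Outside the three intervals $T'$, the same lemmas give $R=O(h^3)$ and $\zeta=O(h^{10})$, and they show that $Qg^h$ is within $O(h^{10})$ of a spline carried by $\{y\in V,\ z\in\bigcup_iT_i\}$. So $F$ is admissible on that part of the grid.

For $z\in T$ we have $c=c_{13}e_V+\sigma e_{X^+}(e_Y-e_V)$. Hence, for $z\in T'$,
\[
F=(\eta-\zeta\,Qe_{X^-})\,Qe_V+m\,Qe_{X^-\times Y\times J}+O(h^{10}).
\]
The second term is admissible. For $x\notin X^-$, $\zeta\,Qe_{X^-}=O(h^{10})$. For $x\in X^-$, we have $p_{13}=\epsilon_0Q\chi\,Qe_{X^-}+O(h^{10})$, and $Q\chi$ is bounded away from zero on $T'$. Thus $|Qe_{X^-}|\le C(\eta+h^2)$ there, by (\ref{Rb}). As $|\zeta|\le h$, it follows that $\eta-\zeta\,Qe_{X^-}\ge-Ch^3$. In view of Lemma \ref{test}(iii) and (iv), it remains to prove that
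\begin{equation}\label{zero}
\eta(x,z)=0\qquad\text{for }z\in N,\ x\notin X^-\cup X^\circ .
\end{equation}

Let $z_1=z_0+wx_1\in N$, let $\vartheta\in(0,1)$, and let $x$ be a node with $|x-x_1|\le\vartheta h/w$. The number $\kappa=\epsilon_0\chi(z_1)e_{X_*}(x)$ is bounded away from zero. If $(x',z')$ is at distance $D$ from $(x,z_1)$, then
\[
|c_{13}(x',z')-\kappa(z'-z_1)^2|\le C(\vartheta+w)h^2(1+D/h)^3 .
\]
On $X_*\times T$ this follows from $c_{13}=\epsilon_0\chi e_{X_*}(\rho+h^{10})$ and $w|x'-x_1|\le\vartheta h+wD$. Elsewhere it holds because $D\ge1/C$ and $w\ge h$.

Let $q'$ be the spline with nodal values $\kappa\{(z'-z_1)^2-h^2/6\}$. By (\ref{loc}), (\ref{Rb}) and Lemma \ref{proj}(a),
\[
|\mu-G(\Pi q'-q')|\le(C\vartheta+o(1))h^2\qquad\text{at }(x,z_1).
\]
The projection $\Pi q'$ is explicit. Let $\phi=G^{-1}1_{\{z_1\}}$, a function of $z$ alone. Diagonal dominance gives $|\phi|\le\phi(z_1)\le3$. So $q'+\kappa h^2\phi/(6\phi(z_1))$ is nonnegative and vanishes at $z_1$. By the Kuhn--Tucker conditions it equals $\Pi q'$. Hence $G(\Pi q'-q')\ge\kappa h^2/18$ at $z_1$.

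For a small fixed $\vartheta$ we obtain $\mu(x,z_1)\ge\kappa h^2/36$. Summing over these nodes $x$ gives
\[ \int\mu(x,z_1)\,dx\ge h^3/(C_1w). \]
On the other hand, $Gp_{13}$ is a local average of $c_{13}$. At the nodes in (\ref{zero}) it is at most $\sup\sigma\,\sup e_{X^+}\le C_2\epsilon_1h^3/w$. Neither $C_1$ nor $C_2$ depends on $\epsilon_1$. Taking $\epsilon_1\le1/(C_1C_2)$, we get (\ref{zero}) from Lemma \ref{proj}(b).

\emph{Step 5: conclusion.} Let $\tilde F$ be carried by $\{\Phi=0\}$ with $|\tilde F-F|_\infty=o(\tau)$. The first two terms in the definition of $F$ are bounded independently of $g$, the $T_i$ and $\epsilon'$, and the others tend to zero uniformly. By (\ref{marg}) and (\ref{Rb}), the univariate marginals of $\tilde F$ are $1+o(\tau)$. Lemma \ref{round} gives $f^*\in\Ch$ with $|f^*-F|_\infty=o(\tau)$ and $|f^*|_\infty\le C_0$.

We have $f^*_{13}-p_{13}=R+o(\tau)$ and $|R|_1=o(\tau)$. For every other pair, including those with a coordinate beyond the third, $f^*_{ij}-p_{ij}=o(\tau)$. Therefore
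\[ \sum_{i<j}\|f^*_{ij}-p_{ij}\|^2\le\|R\|^2+o(\tau^2), \]
which proves (a).

For $f\in\Ch$, (\ref{conv}) now gives $\|f_{ij}-\tilde F_{ij}\|\le\Delta(f)^{1/2}+o(\tau)$. Since $\Phi$ is a sum of bivariate arrays of norm $O(1/\tau)$,
\[
[\Phi,f]=[\Phi,f-\tilde F]\le C\tau^{-1}\Delta(f)^{1/2}+o(1).
\]
For small $h$, each $B_t$ whose support meets $A$ has $\Phi(t)=1/2$ by Lemma \ref{test}(i). So $\int_Af\le2[\Phi,f]$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Reserve three subintervals of $Z_*$ for each $k\ge1$, all disjoint. Starting from $g^0$, apply Lemma \ref{step} successively, at stage $k$ with $\epsilon'\le2^{-k}$, and with the $\mathcal H^k$ norm if $s=\infty$. By (a) and (b), we can choose $n=n_k>n_{k-1}$ so large that, for $h=h_n$, for the density at this stage and for all $f\in\Ch$,
\[
Pen(c,f)-Pen(c,f^*)\le2\xi_n\tau^2\quad\Longrightarrow\quad\int_Af\le1/k .
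\]
Since $\Ch$ is compact, the difference of penalties is continuous in $c$, uniformly in $f$. Take all later perturbations so small that together they change it by at most $\xi_n\tau^2$. Also keep the sum of the supremum norms of all perturbations below $\epsilon_*$.

The densities converge in $\Hs$ to a copula density $c\ge g^0$. It satisfies $\int_Ac>1-\varepsilon$, and the supremum in the theorem is at most $1/k$ at $n=n_k$.
\end{proof}

\subsection{Proof of Theorem 3}
Let $\tilde c$ be the unconstrained spline with coefficient vector $P^{-1}\hat M$. The matrix $P$ is the diagonal matrix of trapezoidal weights times $G$. So the first term of the criterion lies between two positive multiples of $\|f-\tilde c\|^2$, and
\begin{equation}\label{basic}
C^{-1}\|\hat c-\tilde c\|^2+\lambda\Delta(\hat c)\le C\|f-\tilde c\|^2+\lambda\Delta(f),\qquad f\in\Ch .
\end{equation}

\begin{lemma}\label{stoch}
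If $c$ is continuous, $h\to0$ and $nh^d\to\infty$, then $\|\tilde c-c\|\to0$ in probability.
\end{lemma}
\begin{proof}
Let $M_t=\int cB_t$. Since $\|p-c\|\to0$ and $\|\tilde c-p\|^2\le Ch^{-d}\sum_t(\hat M_t-M_t)^2$, it suffices to bound the last expression. Put $U_i=(F_j(X_{i,j}))_{j\le d}$ and $\bar M_t=n^{-1}\sum_iB_t(U_i)$. As $\sum_tB_t^2\le1$,
\[ h^{-d}\,E\sum_t(\bar M_t-M_t)^2\le\frac1{nh^d}\to0. \]
Next, $D_n=\max_j\sup|\hat F_j-F_j|=O_P(n^{-1/2})=o_P(h)$. When $D_n\le h$, we have $|\hat M_t-\bar M_t|\le d(D_n/h)\pi_t$, where $\pi_t$ is the fraction of the $U_i$ within $2h$ of $t$ in every coordinate. Since $E\pi_t^2\le C(h^{2d}+h^d/n)$, we get $h^{-d}\sum_t\pi_t^2=O_P(1)$. Hence $h^{-d}\sum_t(\hat M_t-\bar M_t)^2=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For (a), insert the spline of Theorem \ref{thm1} in (\ref{basic}). The right side tends to zero in probability by Lemma \ref{stoch}, and hence so does $\|\hat c-c\|$.

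For (b), pass to a subsequence on which $\lambda\tau^2\to\infty$, and apply Theorem \ref{thm2} with $\xi_n=(\lambda\tau^2)^{-1/2}$. Since $f^*$ is uniformly bounded, (\ref{basic}) and Lemma \ref{stoch} give
\[ \Delta(\hat c)\le\Delta(f^*)+O_P(1/\lambda)=\Delta(f^*)+o_P(\xi_n\tau^2) \]
along the subsequence of Theorem \ref{thm2}. Therefore $\int_A\hat c\to0$ in probability along it.
\end{proof}

If $c$ is continuous and strictly positive on $[0,1]^d$, then $p\in\Ch$ for small $h$ and $\Delta(p)=0$. In that case (\ref{basic}) and Lemma \ref{stoch} give consistency for every sequence $\lambda$. So the density in Theorem \ref{thm3}(b) must have zeros.

\end{document}
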